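\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,stmaryrd}
\usepackage[sf,bf]{titlesec}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\set}[1]{\llbracket #1\rrbracket}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\xout}{x_{\mathsf{out}}}
\newcommand{\SGD}{\textsc{SGD}}
\let\le\leqslant
\let\ge\geqslant

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{\sffamily A Short Convergence Proof for Local \SGD{}\\ with Adaptive Batch Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
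\maketitle

\begin{abstract}
Local \SGD{} with batch sizes chosen by the norm test converges on smooth strongly convex, convex and nonconvex objectives when all workers share the same data \citep{lau2024}. We prove all three guarantees in about a page. The proof follows one randomly chosen worker and rests on two facts: the descent inequality of serial \SGD{}, and Jensen's inequality. A nonconvex objective is made convex by a quadratic centered at the last synchronized model, and the worker's own descent pays for this quadratic. No virtual iterate or consensus lemma is needed. The resulting bounds do not grow with the number of workers, and in the convex cases they do not grow with the number of local steps. We also correct a factor of two in the exponent of the original strongly convex statement.
\end{abstract}

\section{Introduction}
In Local \SGD{}, each of $M$ workers takes $H$ stochastic gradient steps, after which the models are averaged. \citet{lau2024} combine this method with the norm test of \citet{byrd2012}, which enlarges a batch until the variance of its gradient is at most $\eta^2$ times the squared norm of the full gradient. Their main result, Theorems 1--3 of that paper, concerns an $L$-smooth objective shared by all workers. After $K$ steps the error is of order $L(HM+\eta^2)/K$ for convex and nonconvex objectives, and it decays exponentially for strongly convex ones.

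For one worker, these are textbook statements. For many workers, the original proof takes several pages. It follows the virtual average of the local models, proves two perturbed descent lemmas and a bound on the consensus error, and finishes with slowly varying weights and two summation lemmas from \citet{stich2020}. For convex objectives such machinery is known to be avoidable, because averaging cannot increase a convex function. Averaging can, however, increase a nonconvex objective. This leaves the following question:
\begin{center}
\emph{Can Local \SGD{} be analyzed like serial \SGD{}, even without convexity?}
\end{center}

\paragraph{Contributions.}
In this setting it can. (i) We derive all three theorems from two lemmas, each with a two-line proof. The three cases apply Jensen's inequality to three convex functions: the objective $F$, the squared distance to a minimizer, and $F+\frac L2\norm{\cdot-y}^2$, where $y$ is the last synchronized model. The saving over the shortest earlier arguments lies in the nonconvex case, where our proof never has to estimate the difference between the gradients at two iterates. (ii) We keep the original assumptions and output rules, allow larger learning rates, and obtain explicit bounds with no factor $M$. (iii) We show that the constant in the exponent of the original strongly convex theorem cannot hold as printed. We prove that theorem with the constant that its own proof gives. We also attain the printed constant, either at the last iterate or with a doubled learning rate (Remark~\ref{rem:exponent}).

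\section{Related Work}

\paragraph{Adaptive sampling and strong growth.}
The norm test enforces a strong growth condition along the trajectory. Under this condition serial \SGD{} has the rates of gradient descent \citep{byrd2012,bottou2018,vaswani2019}. Our Lemma~\ref{lem:step} is the usual one-step inequality of that theory, and we pass from it to a linear rate as in \citet{polyak1963}.

\paragraph{Analyses through drift.}
The standard analysis of Local \SGD{} studies the objective at a reference point. This is either the virtual average \citep{stich2019,stich2020,lau2024} or the start of the round \citep{zhou2018}. The updates use gradients taken at other points, so one must separate out the mismatch, bound it by a drift lemma, and absorb it into the descent term. Recent nonconvex analyses still take this route; see, e.g., \citet{cagnasso2026}. The closest nonconvex result is Theorem 2 of \citet{qin2024}. Under strong growth, and allowing heterogeneous data, it gives an $O(LH/K)$ rate at the averaged iterate by bounding both the descent of that iterate and the consensus error. The absence of $M$ from our rate is therefore not new in substance. What changes is the proof.

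\paragraph{Analyses through Jensen's inequality.}
Synchronizing parallel descent methods by a convex combination, which is harmless for convex objectives, goes back at least to \citet{mangasarian1995}. \citet[Lemma 1]{zhang2019} apply Jensen's inequality to the squared distance to a common minimizer for local gradient descent. \citet{woodworth2020} use the same idea to show that convex Local \SGD{} matches the guarantee of a single worker; see also \citet[Appendix B.4]{patel2026}. \citet[Theorem 1]{qin2024} obtain a convex rate free of $H$ under interpolation and data similarity. Our proofs of Theorems~\ref{thm:sc} and~\ref{thm:cvx} adapt these short arguments, and we claim no new idea for them.

\paragraph{Averaging without convexity.}
Some nonconvex methods avoid averaging by continuing from a single worker \citep{tovmasyan2026}. The device that lets us keep the average, Jensen's inequality for the objective plus a quadratic, appears in \citet[Lemma 4]{karimireddy2020}, within an analysis of federated methods under Hessian similarity. Our observation is that, under the norm test, this device and one use of Cauchy--Schwarz per round make up the entire passage from serial to Local \SGD{}. We know of no earlier proof of the nonconvex theorem in this form.

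\section{Preliminaries}
\paragraph{Notation.}
We write $\set{M}=\{1,\dots,M\}$, and $\dotp{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm. The index $k$ counts gradient steps, not communication rounds.

\subsection{Problem Formulation}
The $M$ workers minimize a common function $F\colon\RR^d\to\RR$, the empirical risk of a shared data set. At step $k\ge0$, worker $m$ holds a model $x_k^m$ and computes a batch gradient $g_k^m$ there. Let $\calF_k$ be the $\sigma$-algebra generated by everything that precedes the draw of the batches of step $k$. As in \citet{lau2024}, batch gradients are unbiased:
\begin{equation}\label{eq:unbiased}
\Ex[g_k^m\mid\calF_k]=\nabla F(x_k^m).
\end{equation}

\subsection{Local \SGD{} and the Local Norm Test}
Fix a learning rate $\alpha>0$, an integer $H\ge1$ and a starting point $x_0^m=x_0$. The iterates are
\begin{equation}\label{eq:local}
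z_{k+1}^m=x_k^m-\alpha g_k^m,\qquad
x_{k+1}^m=\begin{cases}
\frac1M\sum_{j=1}^M z_{k+1}^j&\text{if $H$ divides $k+1$},\\[2pt]
z_{k+1}^m&\text{otherwise}.
\end{cases}
\end{equation}
The batch sizes satisfy the \emph{exact variance local norm test} with parameter $\eta\in(0,1)$: for all $k$ and $m$,
\begin{equation}\label{eq:test}
\Ex\bigl[\norm{g_k^m-\nabla F(x_k^m)}^2\mid\calF_k\bigr]\le\eta^2\norm{\nabla F(x_k^m)}^2.
\end{equation}
We only use the expectation of \eqref{eq:test}. It is therefore immaterial whether the test is conditioned on $\calF_k$ or, as in the original formulation, on the history of worker $m$. We put $\rho\coloneqq1+\eta^2$, so that $\rho<2$.

\section{Convergence Analysis}
The assumptions are those of \citet{lau2024}.

\begin{assumption}[Smoothness]\label{ass:smooth}
$F$ is differentiable, its gradient is $L$-Lipschitz with $L>0$, and it attains its minimum $F^\star$ at a point $x^\star$.
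\end{assumption}

\begin{assumption}[Convexity with modulus $\mu\ge0$]\label{ass:cvx}
For all $u,v\in\RR^d$,
\[
F(u)-F(v)\le\dotp{\nabla F(u)}{u-v}-\tfrac\mu2\norm{u-v}^2.
\]
\end{assumption}

In each theorem the iterates obey \eqref{eq:unbiased}--\eqref{eq:test}, and $K\ge1$ is arbitrary. The output is $\xout=x_\tau^J$, where the worker $J$ is uniform on $\set M$ and the time $\tau$ lies in $\{0,\dots,K-1\}$. Both are drawn independently of each other and of the run. Appendix~\ref{sec:proofs} contains the proofs.

\begin{theorem}[Strongly convex]\label{thm:sc}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:cvx} hold with $\mu>0$, and let $\alpha\le1/(\rho L)$. Then, for every $k\ge0$,
\begin{equation}\label{eq:last}
\Ex F(x_k^J)-F^\star\le(1-\mu\alpha)^k\,(F(x_0)-F^\star)\le\tfrac L2\,\e^{-\mu\alpha k}\norm{x_0-x^\star}^2.
\end{equation}
If $\tau=k$ has probability proportional to $(1-\mu\alpha/2)^{-k}$, then
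\begin{equation}\label{eq:weighted}
\Ex F(\xout)-F^\star\le L\,\e^{-\mu\alpha K/2}\norm{x_0-x^\star}^2.
\end{equation}
\end{theorem}

\begin{theorem}[Convex]\label{thm:cvx}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:cvx} hold with $\mu=0$, and let $\alpha\le1/(\rho L)$. If $\tau$ is uniform, then
\[
\Ex F(\xout)-F^\star\le\frac{\norm{x_0-x^\star}^2}{\alpha K}.
\]
\end{theorem}

\begin{theorem}[Nonconvex]\label{thm:nc}
Let Assumption~\ref{ass:smooth} hold, and let $\alpha\le1/(2\rho LH)$. If $\tau$ is uniform, then
\[
\Ex\norm{\nabla F(\xout)}^2\le\frac{4\,(F(x_0)-F^\star)}{\alpha K}.
\]
\end{theorem}

With the largest permitted learning rates, the last two bounds are $\rho L\norm{x_0-x^\star}^2/K$ and $8\rho LH(F(x_0)-F^\star)/K$.

\begin{remark}[The original statements]\label{rem:original}
Put $A\coloneqq10L(HM+\eta^2)$. Theorems 1--3 of \citet{lau2024} use the same three output rules. They assert that some $\alpha\le1/A$ achieves, respectively,
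\[
\widetilde O\bigl(A\,\e^{-\mu K/A}\norm{x_0-x^\star}^2\bigr),\qquad
O\Bigl(\frac AK\norm{x_0-x^\star}^2\Bigr),\qquad
O\Bigl(\frac AK(F(x_0)-F^\star)\Bigr),
\]
where $\widetilde O$ suppresses logarithms. Since $A\ge10LH\ge2\rho LH$, we may take $\alpha=1/A$ in all our theorems. This gives the second and third bounds with constants $1$ and $4$. It gives the first in the form $L\,\e^{-\mu K/(2A)}\norm{x_0-x^\star}^2$, with prefactor $L$ instead of $A$ and no logarithms, but with $2A$ in the exponent.
\end{remark}

\begin{remark}[The constant in the exponent]\label{rem:exponent}
The original proof also leads to $2A$, since its recursion contracts by $1-\mu\alpha/2$. The printed exponent is in fact incompatible with the prescribed output rule. Let $\alpha\le1/A$ and $q=1-\mu\alpha/2$. As $\mu\le L$, we have $\mu/A\le1/10$, and so $q\ge1-\mu/(2A)\ge\e^{-2\mu/(3A)}$. The rule returns $x_0$ with probability at least $1/\sum_{k<K}q^{-k}\ge q^K/K$. Hence
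\[
\Ex F(\xout)-F^\star\ge K^{-1}\e^{-2\mu K/(3A)}\,(F(x_0)-F^\star).
\]
Unless $x_0=x^\star$, this exceeds $\e^{-\mu K/A}$ by a factor exponential in $K$. Theorem~\ref{thm:sc} delivers the printed exponent after either of two changes. One may keep $\alpha=1/A$ and return the last iterate, by \eqref{eq:last}. Or one may keep the output rule and take $\alpha=2/A\le1/(\rho L)$, by \eqref{eq:weighted}.
\end{remark}

\section{Concluding Remarks}
With shared data and the exact norm test, Local \SGD{} inherits its guarantees from serial \SGD{}. The only cost of averaging is the quadratic needed to make the objective convex. If $F+\frac\ell2\norm{\cdot}^2$ is already convex for some $\ell\in[0,L]$, the proof of Theorem~\ref{thm:nc} works with $\ell$ in place of $L$ in that quadratic, and permits $\alpha\le1/(\rho(L+2\ell H))$. The argument uses no independence between workers, and for the same reason it cannot show a speedup in $M$. Like the original analysis, it does not cover heterogeneous data or the sampled version of the test that is used in practice.

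\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs of Main Text}\label{sec:proofs}

\paragraph{Notation.}
We follow the random worker $J$. Write $X_k=x_k^J$, $G_k=g_k^J$ and $Z_{k+1}=z_{k+1}^J=X_k-\alpha G_k$, and set
\[
e_k\coloneqq\Ex F(X_k)-F^\star,\qquad s_k\coloneqq\Ex\norm{\nabla F(X_k)}^2 .
\]
Expectations include the average over $J$. By \eqref{eq:unbiased} and \eqref{eq:test},
\begin{equation}\label{eq:moments}
\Ex[G_k\mid X_k]=\nabla F(X_k),\qquad
\Ex\norm{G_k}^2=s_k+\Ex\norm{G_k-\nabla F(X_k)}^2\le\rho s_k .
\end{equation}
All iterates are square integrable, by induction on $k$ and because $\nabla F$ is Lipschitz. Thus every expectation below is finite.

\subsection{Technical Lemmas}
Integrating the Lipschitz gradient along a segment gives the standard bound
\begin{equation}\label{eq:smooth}
F(v)\le F(u)+\dotp{\nabla F(u)}{v-u}+\tfrac L2\norm{v-u}^2 .
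\end{equation}
In particular, $e_0\le\frac L2\norm{x_0-x^\star}^2$.

\begin{lemma}[Local step]\label{lem:step}
If $\alpha\le1/(\rho L)$, then $\Ex F(Z_{k+1})\le\Ex F(X_k)-\frac\alpha2s_k$.
\end{lemma}
\begin{proof}
By \eqref{eq:smooth} and \eqref{eq:moments}, $\Ex F(Z_{k+1})\le\Ex F(X_k)-\alpha s_k+\frac12\rho L\alpha^2s_k$. Now use $\rho L\alpha\le1$.
\end{proof}

\begin{lemma}[Averaging]\label{lem:avg}
Let $\phi$ be a convex function on $\RR^d$, which may depend on the run but not on $J$. Then $\Ex\phi(X_k)\le\Ex\phi(Z_k)$ for all $k\ge1$.
\end{lemma}
\begin{proof}
On every run, $\frac1M\sum_m\phi(x_k^m)\le\frac1M\sum_m\phi(z_k^m)$. This is Jensen's inequality if $H$ divides $k$, and an equality otherwise. Take expectations.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:sc}, \ref{thm:cvx} and \ref{thm:nc}}
When $F$ is convex, Lemma~\ref{lem:avg} with $\phi=F$ and Lemma~\ref{lem:step} give
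\begin{equation}\label{eq:descent}
e_{k+1}\le e_k-\tfrac\alpha2s_k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Assumption~\ref{ass:cvx} and \eqref{eq:smooth} imply $\mu\le L$, so $\mu\alpha\le1$. Assumption~\ref{ass:cvx} also gives
\[
F(x)-F^\star\le\dotp{\nabla F(x)}{x-x^\star}-\tfrac\mu2\norm{x-x^\star}^2\le\tfrac1{2\mu}\norm{\nabla F(x)}^2 .
\]
Hence $s_k\ge2\mu e_k$, and \eqref{eq:descent} yields $e_k\le(1-\mu\alpha)^ke_0$, which proves \eqref{eq:last}. Let $q=1-\mu\alpha/2\ge\frac12$. Since $1-\mu\alpha\le q^2$, we have $e_k\le q^{2k}e_0$, and
\[
\Ex F(\xout)-F^\star=\frac{\sum_{k<K}q^{-k}e_k}{\sum_{k<K}q^{-k}}
\le\frac{\sum_{k<K}q^{k}}{\sum_{k<K}q^{-k}}\,e_0
=q^{K-1}e_0\le L\,\e^{-\mu\alpha K/2}\norm{x_0-x^\star}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
Let $r_k=\Ex\norm{X_k-x^\star}^2$. Lemma~\ref{lem:avg} with $\phi=\norm{\cdot-x^\star}^2$, followed by \eqref{eq:moments} and the convexity of $F$, gives
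\[
r_{k+1}\le\Ex\norm{X_k-\alpha G_k-x^\star}^2\le r_k-2\alpha e_k+\rho\alpha^2s_k .
\]
By \eqref{eq:descent}, $\alpha\sum_{k<K}s_k\le2e_0\le Lr_0$. Summing over $k<K$, we obtain $2\alpha\sum_{k<K}e_k\le r_0+\rho\alpha Lr_0\le2r_0$. Divide by $2\alpha K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Consider one round, from a multiple $t<K$ of $H$ to $t'=\min\{t+H,K\}$, and put $S=\sum_{k=t}^{t'-1}s_k$. At time $t$ all workers hold the same model $y=X_t$. Since $X_k=Z_k$ for $t<k<t'$, the point $Z_{t'}=y-\alpha\sum_{k=t}^{t'-1}G_k$ is the result of at most $H$ serial \SGD{} steps from $y$. Summing Lemma~\ref{lem:step} gives the first of the following bounds, and Cauchy--Schwarz with \eqref{eq:moments} gives the second:
\[
\Ex F(Z_{t'})\le\Ex F(X_t)-\tfrac\alpha2S,\qquad
\Ex\norm{Z_{t'}-y}^2\le\rho H\alpha^2S .
\]
The function $\phi=F+\frac L2\norm{\cdot-y}^2$ does not depend on $J$. It is convex, because the Lipschitz bound on $\nabla F$ makes $\nabla\phi$ monotone. As $F\le\phi$, Lemma~\ref{lem:avg} gives
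\[
\Ex F(X_{t'})\le\Ex\phi(X_{t'})\le\Ex\phi(Z_{t'})
\le\Ex F(X_t)-\tfrac\alpha2(1-\rho LH\alpha)S
\le\Ex F(X_t)-\tfrac\alpha4S .
\]
Summing over the rounds, we obtain $\frac\alpha4\sum_{k<K}s_k\le F(x_0)-F^\star$. Divide by $\alpha K/4$.
\end{proof}

\end{document}
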